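# From $\sqrt d\log T$ to $d\log T$: Optimal Constraint Violation for COCO with Bounded Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Sinha (2026b) showed that continuous Hedge with elimination achieves $\tilde O(\sqrt T)$ regret and $O(d\log^2T)$ cumulative constraint violation ($\mathsf{CCV}$) in $d$-dimensional constrained online convex optimization (COCO). Their proof needs no norm and works for all bounded convex costs and constraints. We determine how far the bound can be improved in this generality. On every convex body, regret $T^{1-\Omega(1)}$ forces $\Omega(\sqrt d\log T)$ $\mathsf{CCV}$, and on every polytope it forces $\Omega(d\log T)$. On a product of $\nu$ balls, $\Omega(\sqrt{\nu d}\log T)$ $\mathsf{CCV}$ is unavoidable even with zero costs. One algorithm shows that none of these three bounds can be raised. Given a $\nu$-self-concordant barrier, it has $O(\sqrt{\nu T\log T})$ regret and $O(\sqrt{\nu d}\log T)$ $\mathsf{CCV}$. The optimal $\mathsf{CCV}$ is therefore $\Theta(\sqrt d\log T)$ on the ball, $\Theta(d\log T)$ on every polytope, and $\Theta(n^{3/2}\log T)$ on $n\times n$ density matrices. The same rates hold at logarithmic regret for exp-concave costs. We also show that the original algorithm does incur $\Omega(d\log^2T)$ $\mathsf{CCV}$.

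## 1 Introduction

In COCO, a learner must keep its cost low while respecting constraints that it sees only after acting. On round $t\in[T]$ it plays a point $x_t$ of a convex body $\mathcal X\subset\mathbb R^d$. An adaptive adversary then reveals a convex cost $f_t$ and a convex constraint $g_t$.

**Assumption 1 (Common feasibility).** The set $\mathcal X^\star=\{u\in\mathcal X: g_t(u)\le0\text{ for all }t\}$ is nonempty.

The two performance measures are
$$\mathsf{Regret}_T=\max_{u\in\mathcal X^\star}\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathsf{CCV}_T=\sum_{t=1}^T (g_t(x_t))_+ .$$

Sarkar and Sinha (2026b) lowered the best known $\mathsf{CCV}$ at near-optimal regret from order $\sqrt T$ to $O(d\log^2T)$. They state this for Lipschitz functions. However, their algorithm is affine invariant, and their analysis uses only the ranges of the functions (Section 2). It therefore covers all convex $f_t\in[0,1]$ and $g_t\le1$, however steep. In this *bounded model*, a violation is in effect measured as a fraction of the worst possible violation of the same constraint. The model includes every covering constraint $a_t(x)\ge1$ with $a_t$ affine and nonnegative on $\mathcal X$.

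We show that the optimal $\mathsf{CCV}$ in the bounded model is of order $\log T$ on every convex body. The coefficient of $\log T$ depends on the shape of the body and ranges from $\sqrt d$ to $d$. Up to universal constants, the ball is the easiest decision set and every polytope is a hardest one.

The lower bounds come from two mechanisms. In the first, a fixed cost holds the learner near the boundary while the constraints push it inward. On an arbitrary body, the Dvoretzky–Rogers lemma supplies about $d$ cuts, each of depth about $1/\sqrt d$, for every constant-factor increase in elapsed time. In the second, there are no costs, and the constraints lead the learner into smaller and smaller caps of a curved boundary. The matching algorithm makes the learning rate an extra coordinate and runs Hedge on the cone over $\mathcal X$.

### 1.1 Related work

**Online optimization with constraints:** For Lipschitz functions, Sinha and Vaze (2024) obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ $\mathsf{CCV}$. Sarkar and Sinha (2026a) and Sarkar and Chakrabartty (2026) obtained $O(\sqrt T)$ for both measures in fixed dimension. Our algorithm keeps the relaxed elimination, the shrunken comparator set and the use of Grünbaum's inequality from Sarkar and Sinha (2026b). Table 1 compares the bounds.

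**Lower bounds:** Sarkar and Sinha (2026a, Theorem 4.17) proved a $\mathsf{CCV}$ lower bound of $\Omega((\log T)^{(d-1)/(d+1)}/\log\log T)$ using Lipschitz instances. Sarkar and Chakrabartty (2026, Theorem 4.4) proved an $\Omega(\sqrt{\log T})$ lower bound on movement for a fixed strongly convex cost. Our Lemma 7 adapts their accounting of phase lengths. Zhang (2026) used geometrically shrinking scales on a product of discs to prove a lower bound of order $d\log T$ for a different quantity, alternating regret.

**Feasibility without costs:** With zero costs and Lipschitz constraints, nested convex body chasing gives a $\mathsf{CCV}$ independent of $T$ (Bubeck et al., 2020). The small-loss bound of Sakaue (2026) gives $O(\sqrt d)$ on the ball. Theorem 3 shows that no horizon-free bound holds for bounded constraints, even on the disc.

**Barriers and learning rates:** Barriers for a body and for its conic hull are due to Nesterov and Nemirovskii (1994). They were used in online learning by Abernethy et al. (2008), and together with continuous exponential weights by Narayanan and Rakhlin (2010). Putting a prior on the learning rate and playing the rate-weighted mean is the idea behind Squint (Koolen and van Erven, 2015).

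| Reference | Functions | Decision set | Regret | $\mathsf{CCV}$ |
|---|---|---|---|---|
| Sinha and Vaze (2024) | Lipschitz | any | $O(\sqrt T)$ | $O(\sqrt T\log T)$ |
| Sarkar and Sinha (2026b) | bounded (see Section 2) | any | $O(\sqrt{dT\log T})$ | $O(d\log^2T)$ |
| **Theorem 2** | bounded | every convex body | at most $R$ | $\Omega(\sqrt d\log(T/R))$ |
| **Theorem 2** | bounded | every polytope | at most $R$ | $\Omega(d\log(T/R))$ |
| **Theorem 3** | bounded | product of $\nu$ balls | unrestricted | $\Omega(\sqrt{\nu d}\log T)$ |
| **Theorem 4** | bounded | barrier parameter $\nu$ | $O(\sqrt{\nu T\log T})$ | $O(\sqrt{\nu d}\log T)$ |

*Table 1: Upper and lower bounds for COCO.*

## 2 Precursor: Continuous Hedge with Elimination

Normalize so that $f_t\in[0,1]$ and $g_t\le1$. Put
$$\delta=1/T,\qquad H=d\log T,\qquad K_0=\mathcal X,\qquad K_t=K_{t-1}\cap\{g_t\le\delta\}.$$
The algorithm of Sarkar and Sinha (2026b) plays the mean of the density proportional to $\mathbf 1_{K_{t-1}}\exp(-\eta_t\sum_{s<t}f_s)$. It starts from $\eta_1=\min\{1,\sqrt{8H/T}\}$ and divides the rate by $1+0.1/H$ whenever $g_t(x_t)>\delta$.

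Their analysis uses Lipschitz continuity to bound the ranges of the functions, and to obtain one further fact. For $u\in\mathcal X^\star$, the set $C_u=u+(\mathcal X-u)/T$ satisfies
$$C_u\subseteq K_T,\qquad \sum_t f_t(x)\le\sum_tf_t(u)+1\quad\text{for }x\in C_u. \tag{1}$$
Convexity and the range bounds already imply (1). Their $O(d\log^2T)$ bound therefore holds in the bounded model. For this algorithm it cannot be improved.

**Proposition 1.** *There is a universal $C$ such that the following holds on the unit ball whenever $T\ge C$ and $2\le d\le T^{1/20}$. On some bounded instance the algorithm above has $\mathsf{CCV}_T\ge\lfloor d\log^2T\rfloor/8$. If also $d\ge C\log\log T$, all functions in the instance can be taken $\frac12$-Lipschitz.*

*Proof.* Let $N=\lfloor d\log^2T\rfloor$ and $n=\lceil T^{0.8}\rceil$. We need unit vectors $e_1,\dots,e_N$ with pairwise inner products at most $1-h$. For the first claim, space them equally on a great circle, and take $h=8/N^2$ and $\kappa=1/h$. For the second, take $h=\kappa=1/2$. Normalized random sign vectors then work by Hoeffding's inequality, because $N\le e^{d/16}$.

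Block $j$ has three parts:

1. $n$ rounds with cost $(1-\langle e_j,x\rangle)/2$;
2. one round with constraint $\kappa(\langle e_j,x\rangle-1+h)$;
3. $n$ rounds with cost $(1+\langle e_j,x\rangle)/2$.

All other functions are zero. The $N$ blocks fit within the horizon, and the origin is feasible.

The rate decreases at most $N$ times, so $\eta_t\ge\eta_1e^{-0.1N/H}\ge T^{-0.6}$. On the middle round of block $j$, the density is proportional to $\mathbf 1_{K_{t-1}}e^{\eta_tn\langle e_j,x\rangle/2}$, and $e_j\in K_{t-1}$. Under a density proportional to $e^{-\ell}$ on a convex body, with $\ell$ linear, we have $\mathbb E\ell\le\min\ell+d$ (Kalai and Vempala, 2006, Lemma 4.1). Hence $1-\langle e_j,x_t\rangle\le2dT^{-0.2}\le h/2$. Each block thus has violation at least $\kappa h/2\ge1/8$. ∎

### 2.1 Log-concavity and barriers

We use the following standard facts. For the first two, see Lovász and Vempala (2007, Section 5).

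**(F1)** A nonzero linear function $Y$ of a log-concave random vector has a log-concave density and a log-concave distribution function. Grünbaum's inequality gives $\mathbb P(Y\le\mathbb EY)\le1-1/e$.

**(F2)** If such a $Y$ has mean zero and standard deviation $\sigma$, then $\mathbb P(|Y|>s\sigma)\le e^{1-s}$ for $s\ge0$. Consequently $\mathbb E|Y|^k\le e\,k!\,\sigma^k$.

**(F3)** (Brascamp and Lieb, 1976.) Consider a density proportional to $e^{-V-U}$ on a bounded open convex set, where $V$ is $C^2$ with $\nabla^2V\succ0$ and $U$ is bounded and convex. Every linear $\psi$ satisfies
$$\operatorname{Var}\psi\le\mathbb E\langle(\nabla^2V)^{-1}\nabla\psi,\nabla\psi\rangle .$$
The case of nonsmooth $U$ follows from the smooth case by approximation.

A $\nu$-self-concordant barrier $B$ for $\mathcal X$ has $\nu\ge1$ and a positive definite Hessian on $\operatorname{int}\mathcal X$. Write $\|z\|_x^2=z^\top\nabla^2B(x)z$. We need only two of its properties (Nesterov and Nemirovskii, 1994).

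**(B1)** $|\langle\nabla B(x),z\rangle|\le\sqrt\nu\,\|z\|_x$. Equivalently, $e^{-B/\nu}$ is concave.

**(B2)** If $a$ is affine and nonnegative on $\mathcal X$, then $|\langle\nabla a,z\rangle|\le a(x)\|z\|_x$. This holds because $\|z\|_x\le1$ implies $x\pm z\in\mathcal X$.

Every convex body has a barrier with $\nu\le d$ (Lee and Yue, 2021). A ball has one with $\nu=1$, and parameters add under products. On density matrices, meaning real positive semidefinite $n\times n$ matrices of trace one, $-\log\det$ is a barrier with $\nu=n$.

## 3 Problem formulation

### 3.1 Model and notation

The set $\mathcal X\subset\mathbb R^d$ is compact and convex with nonempty interior, and the horizon $T$ is known. A *bounded instance* is a sequence of continuous convex functions $f_t:\mathcal X\to[0,1]$ and $g_t:\mathcal X\to(-\infty,1]$ satisfying Assumption 1. Requiring $g_t\ge0$ gives the same problem, since we may take positive parts. A $G$-Lipschitz instance on a set of diameter $D$, in any norm, becomes a bounded instance after shifting the costs and dividing by $GD$.

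We prove the lower bounds for deterministic policies. They extend to randomized policies in expectation, because replacing each action by its mean increases neither measure on a fixed instance.

We write $|\cdot|$ for the Euclidean norm and $\mathbb B^n$ for the unit ball of $\mathbb R^n$. Logarithms are natural. In the theorems, $c$ and $C$ are positive universal constants.

## 4 Lower Bounds and the Conic Hedge Algorithm

Our main result applies to every decision set.

> **Theorem 2.** *Let $\mathcal X\subset\mathbb R^d$ be a convex body. Suppose a policy has regret at most $R$ on every bounded instance, where $R\ge1$.*
>
> 1. *If $T/R\ge\max\{C,d^3\}$, then on some bounded instance $\mathsf{CCV}_T\ge c\sqrt d\,\log(T/R)$.*
> 2. *If $\mathcal X$ is a polytope and $T/R$ exceeds a threshold depending only on $\mathcal X$, then on some bounded instance $\mathsf{CCV}_T\ge\frac d{32}\big\lfloor\frac1{12}\log(T/R)\big\rfloor$.*

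On the curved bodies of the next theorem, even giving up on regret does not help.

> **Theorem 3.** *For every policy, there is a bounded instance with zero costs on which the following holds.*
>
> 1. *If $\mathcal X=(\mathbb B^k)^\nu$ with $k\ge2$, $d=\nu k$ and $T\ge d^4$, then $\mathsf{CCV}_T\ge\frac{\sqrt{\nu d}}{16}\big\lfloor\frac1{12}\log T\big\rfloor$.*
> 2. *If $\mathcal X$ is the set of $n\times n$ density matrices, $n\ge3$ and $T\ge\max\{C,n^{16}\}$, then $\mathsf{CCV}_T\ge c\,n^{3/2}\log T$.*

We now describe the matching policy. Fix a barrier $B$ with parameter $\nu\le d$ and a largest learning rate $\eta$. Let $R_t(x)=\sum_{s\le t}(f_s(x_s)-f_s(x))$ be the regret against $x$ after $t$ rounds.

**Algorithm 1: Conic Hedge $(\eta)$**

**Initialize:** the prior density $\pi(\tau,x)\propto\tau^{19d}e^{-(6d/\nu)B(x)}$ on $(0,\eta)\times\operatorname{int}\mathcal X$.

**For** $t=1,\dots,T$:

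1. Form the density $p_t(\tau,x)\propto\pi(\tau,x)\,\mathbf 1_{K_{t-1}}(x)\,e^{\tau R_{t-1}(x)}$.
2. Play $x_t=\mathbb E_{p_t}[\tau x]\,/\,\mathbb E_{p_t}[\tau]$.
3. Observe $f_t,g_t$ and set $K_t=K_{t-1}\cap\{g_t\le\delta\}$.

> **Theorem 4.** *Let $T\ge\max\{3,d\log T\}$ and $\eta=\frac d8\sqrt{\frac{\log T}{\nu T}}$. On every bounded instance, Algorithm 1 satisfies*
> $$\mathsf{Regret}_T\le1+144\sqrt{\nu T\log T},\qquad \mathsf{CCV}_T\le1+1960\sqrt{\nu d}\,\log T .$$
> *At most $245\,d\log T$ rounds have $g_t(x_t)>1/T$.*

**Tightness of the bounds:** Fix any regret budget between the bound of Theorem 4 and $T^{0.99}$. For all sufficiently large $T$, the optimal $\mathsf{CCV}$ on any convex body lies between $c\sqrt d\log T$ and $Cd\log T$. Up to universal constants, it equals

- $\sqrt d\log T$ on the ball;
- $\sqrt{\nu d}\log T$ on a product of $\nu$ balls of equal dimension;
- $n^{3/2}\log T$ on density matrices;
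- $d\log T$ on every polytope.

Our hard constraints have Lipschitz constants that grow with $T$. Thus the lower bounds concern the bounded model, and they do not determine the optimal rate when $d$, $G$ and $D$ are all fixed. The upper bound does improve the known bound in that setting (Section 8).

## 5 Proof of Theorem 2

### 5.1 Two Geometric Results

Let $n\ge1$, $\varepsilon=1/\sqrt n$ and $\theta=10^{-8}$. The first lemma gives coordinates in which a body has width at most one along each axis and still fills a substantial part of a cube of side $\varepsilon$. The second shows that a large subset of this cube can be cut well away from any given point.

**Lemma 5 (A well-filled cube).** *For every convex body $Y\subset\mathbb R^n$ there are a linear map $L=(L_1,\dots,L_n)$ with $|L_i|\le1$ on $Y-Y$, and an axis-parallel cube $Q$ of side $\varepsilon$, such that*
$$\operatorname{vol}\big(Q\cap\tfrac12L(Y)\big)\ge80^{-n}\operatorname{vol}Q .$$

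*Proof.* After a linear change of variables, $\mathbb B^n$ is the ellipsoid of largest volume in $Y-Y$. John's theorem (see Ball, 1997) gives unit vectors $e_k$ with $|\langle e_k,\cdot\rangle|\le1$ on $Y-Y$, and weights $c_k>0$ with $\sum_kc_ke_ke_k^\top=I$.

Taking traces shows that every orthogonal projection $P$ of rank $r$ has $|Pe_k|^2\ge r/n$ for some $k$. Greedy selection, as in Dvoretzky and Rogers (1950), therefore gives $n$ of the vectors whose matrix $L$ satisfies
$$|\det L|\ge\sqrt{n!/n^n}\ge e^{-n/2}.$$

For $y$ uniform in $\mathbb B^n$ we have $\mathbb E|Ly|^2\le1$. By Markov's inequality, the set $E=L(\mathbb B^n)\cap2\mathbb B^n$ has volume at least $\frac34e^{-n/2}\operatorname{vol}\mathbb B^n$.

For convex bodies $A$ and $A'$, averaging over translations shows that some translate of $A'$ meets $A$ in volume at least $\operatorname{vol}A\,\operatorname{vol}A'/\operatorname{vol}(A-A')$. We use this twice.

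Put $Y'=\frac12L(Y)$. Then $E\subseteq2(Y'-Y')$, so $E-Y'$ lies in a translate of $3(Y'-Y')$. The inequality of Rogers and Shephard (1957) gives $\operatorname{vol}(Y'-Y')\le4^n\operatorname{vol}Y'$. Hence some translate of $Y'$ meets $E$ in a set $E'$ with $\operatorname{vol}E'\ge12^{-n}\operatorname{vol}E$.

The centered cube $Q_0$ of side $\varepsilon$ satisfies $E'-Q_0\subseteq3\mathbb B^n$. Hence $E'$ fills at least a fraction $\frac34(36\sqrt e)^{-n}\ge80^{-n}$ of some translate of $Q_0$. Translating back to $Y'$ gives $Q$. ∎

**Lemma 6 (A cut with a margin).** *Let $A\subseteq Q$ be compact with $\operatorname{vol}A\ge640^{-n}\operatorname{vol}Q$, and let $\xi\in\mathbb R^n$. There are $i\in[n]$ and $s\in\{\pm1\}$ such that $\{y\in A:s(y_i-\xi_i)\ge\theta\varepsilon\}$ has volume at least $\frac18\operatorname{vol}A$.*

*Proof.* Suppose not. Then a uniform point of $A$ has, on average, fewer than $n/4$ coordinates with $|y_i-\xi_i|\ge\theta\varepsilon$. So at least half of $A$ has $n/2$ or more coordinates with $|y_i-\xi_i|<\theta\varepsilon$. Such points fill at most a fraction $2^n(2\theta)^{n/2}<1280^{-n}$ of $Q$. This contradicts the volume assumption. ∎

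### 5.2 A Staircase for Forcing Violations

Let $z:\mathcal X\to[0,1]$ be an affine function, which we call the height. A *staircase* is a strategy for the adversary that runs through phases labeled by a set $P\subseteq\{0,\dots,N-1\}$, in increasing order. Phase $j$ has a level $z_j\in(0,1]$, increasing in $j$, and a tolerance $\Delta_j\in(0,1]$.

If the learner plays $x$ with $z(x)\le z_j+\Delta_j$ during phase $j$, the strategy supplies a *cut*. This is an affine constraint $g$ with $g\le1$ on $\mathcal X$ and $g(x)\ge v$. Otherwise the round is a *waiting round* and $g=0$. A phase ends after $m\le d$ cuts. We require two properties.

**(S1)** At every moment of phase $j$ before its last cut, some point of height at most $z_j$ satisfies all cuts made so far. At the end, some point satisfies all the cuts.

**(S2)** For some $\Lambda\ge1$ and all $i<j$ in $P$, we have $z_j-z_i\le\Lambda(j-i)\Delta_j$.

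The cost is $f=\varphi\circ z$ while the staircase runs, and all functions are zero afterwards. Here $\varphi$ is convex, $\varphi(0)=0$ and $\frac12\le\varphi'\le1$ on $[0,1]$. For Theorem 2, take $\varphi(s)=s$.

**Lemma 7 (The learner must finish the staircase).** *Let $\Delta=\min_j\Delta_j$. If $T/R>2(16\Lambda)^Nd/\Delta$, then a policy with regret at most $R$ incurs $\mathsf{CCV}_T\ge|P|\,mv$.*

*Proof.* Consider a moment of phase $j$ before its last cut, and let $u$ be the point given by (S1). The regret so far against $u$ is at most $R$. Otherwise, continuing with zero costs and constraints would break the guarantee.

Let $w_i$ count the waiting rounds of phase $i$. The contributions to this regret are as follows.

- Each of the at most $Nd$ cut rounds contributes at least $-1$.
- A waiting round of phase $i<j$ contributes at least $-(z_j-z_i)$.
- A waiting round of phase $j$ contributes at least $\Delta_j/2$.

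By (S2),
$$w_j\le W+2\Lambda\sum_{i<j}(j-i)w_i,\qquad W=2(R+Nd)/\Delta .$$
Put $\Gamma=8\Lambda$. Since $\sum_{k\ge1}k\Gamma^{-k}\le1/(4\Lambda)$, induction gives $w_j\le2W\Gamma^j$. The number of rounds spent in the staircase is therefore at most
$$Nd+2W\sum_{j<N}\Gamma^j\le W\Gamma^N\le2(16\Lambda)^NdR/\Delta<T .$$
So all $|P|m$ cuts are made within the horizon. ∎

### 5.3 Proof of the Bound for Polytopes

Choose faces $F_0\subset F_1\subset\dots\subset F_d=\mathcal X$ with $\dim F_i=i$. Write $F_0=\{v_0\}$ and pick $v_i\in F_i\setminus F_{i-1}$. For $i\in[d]$, let $a_i$ be a nonnegative affine function on $\mathcal X$ whose zero set is $F_{i-1}$. Then $a_i(v_i)>0$, and $a_i(v_j)=0$ for $j<i$.

Rescale $a_1,a_2,\dots$ in turn so that $a_j(v_j)\ge\sum_{i<j}a_i(v_j)$. Then rescale them all by a common factor so that $z=\sum_ia_i$ has maximum one on $\mathcal X$. We now have $z(v_j)\le2a_j(v_j)$.

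Let $\omega=\min_ja_j(v_j)$. For $b\in\mathbb R_+^d$ with $\|b\|_1\le\omega$, the point
$$u(b)=v_0+\sum_j\frac{b_j}{a_j(v_j)}(v_j-v_0)$$
lies in $\mathcal X$. It satisfies $a_i(u(b))\ge b_i$ for all $i$, and $z(u(b))\le2\|b\|_1$.

Take $P=\{0,\dots,N-1\}$, $z_j=\Delta_j=\omega18^{j-N}$ and $m=\lceil d/16\rceil$. Start from $b=0$. If $z(x)\le2z_j$, choose $i$ with $a_i(x)\le2z_j/d$. Issue the cut
$$g=1-\frac{d\,a_i}{4z_j},$$
and add $4z_j/d$ to $b_i$. Then $g\le1$ on $\mathcal X$, $g(x)\ge\frac12$, and $u(b)$ satisfies all cuts so far.

Suppose $\|b\|_1\le z_j/4$ at the start of phase $j$. Since $m-1<d/16$, we have $\|b\|_1\le z_j/2$ before the last cut of the phase. After that cut, $\|b\|_1\le9z_j/2=z_{j+1}/4$, where $z_N=\omega$. This proves (S1) by induction. Property (S2) holds with $\Lambda=1$.

Lemma 7 now requires $T/R>288^N\cdot2d/\omega$. This holds for $N=\lfloor\frac1{12}\log(T/R)\rfloor$ once $T/R\ge(2d/\omega)^2$. Hence $\mathsf{CCV}_T\ge Nd/32$, which proves part 2. An interval has $\omega=1$, so part 1 also follows for $d=1$. ∎

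### 5.4 Proof of the Bound for General Bodies

Let $n=d-1\ge1$. Choose an affine $z$ with range $[0,1]$ on $\mathcal X$. Translate so that $0\in\mathcal X$ and $z(0)=0$, and fix $\hat x\in\mathcal X$ with $z(\hat x)=1$.

**Coordinates at one scale.** For $0<\lambda\le\frac18$, let $Y_\lambda=\mathcal X\cap\{z=\lambda\}$. The body $Y_\lambda-\lambda\hat x\subset\ker z$ is $n$-dimensional and contains the origin. Apply Lemma 5 to it, and define
$$\ell(x)=L(x-z(x)\hat x),\qquad\zeta(x)=z(x)/\lambda .$$
Then $\ell$ is linear, $\ell(\hat x)=0$, and $|\ell_i|\le1$ on $Y_\lambda$. We need two further properties.

(a) *We have $|\ell_i|\le2+\zeta$ on $\mathcal X$.* If $\zeta(x)\ge1$, then $x/\zeta(x)\in Y_\lambda$, so $|\ell_i(x)|\le\zeta(x)$. Otherwise $(1-s)x+s\hat x\in Y_\lambda$ for some $s\in[0,\lambda]$, so $|\ell_i(x)|\le2$.

(b) *For $y\in\frac12\ell(Y_\lambda)$ and $\rho\in[1,2]$, some $u\in\mathcal X$ has $\ell(u)=y$ and $\zeta(u)=\rho$.* Take $p\in Y_\lambda$ with $\ell(p)=2y$, and put $u=\frac12p+(\rho-\frac12)\lambda\hat x$. This is a convex combination of $p$, $\hat x$ and $0$.

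**The staircase.** Put $J=\lceil\sqrt n\rceil$. Let $P$ consist of the labels $j=2Jq+r<N$ with integers $q\ge0$ and $0\le r<J$. Then $|P|\ge N/2$ and $r\varepsilon<1$. Phase $j$ uses the scale $\lambda=8^{q-N}$, and
$$z_j=\lambda(1+r\varepsilon),\qquad\Delta_j=\lambda\theta\varepsilon/4,\qquad m=n .$$
Phases with the same $q$ share the same $\ell$ and $Q$.

At the start of each phase, reset $A=Q\cap\frac12\ell(Y_\lambda)$. When the learner plays $x$ with $z(x)\le z_j+\Delta_j$, apply Lemma 6 with $\xi=\ell(x)$, and replace $A$ by the resulting subset. The volume hypothesis holds for all $n$ cuts, since $80^{-n}8^{-n}=640^{-n}$. With $b=s\xi_i+\theta\varepsilon$, issue the cut
$$g=\tfrac17\big(b-s\ell_i-2(\zeta-1-r\varepsilon)\big).$$
Its violation is $g(x)\ge\frac17(\theta\varepsilon-\theta\varepsilon/2)=\theta\varepsilon/14$.

Every $y$ in the new set $A$ has $b\le sy_i\le\frac12$. By (a), on all of $\mathcal X$,
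$$7g\le\tfrac12+(2+\zeta)-2\zeta+4\le7-\zeta. \tag{2}$$
In particular, $g\le1$.

**Verification of (S1).** Take $y$ in the current set $A$. By (b), there is $u\in\mathcal X$ with $\ell(u)=y$ and $z(u)=z_j$. We check the three kinds of earlier cuts.

- A cut of the current phase holds at $u$ because $b\le sy_i$.
- A cut of an earlier phase at the same scale has $b\le sy_i'$ for some $y'\in Q$. Hence $b-sy_i\le\varepsilon$. Its height term at $u$ is at most $-2\varepsilon$, so the cut holds.
- A cut at an earlier scale holds by (2), because $\zeta(u)\ge8$ in the units of that scale.

The same argument applies after the final cut.

**Verification of (S2).** If $i<j$ share a scale, then $z_j-z_i=\lambda\varepsilon(j-i)$. Otherwise $j-i\ge J\ge1/\varepsilon$, so $z_j-z_i\le2\lambda\le2\lambda\varepsilon(j-i)$, where $\lambda$ is the scale of $j$. Thus $\Lambda=8/\theta$ works.

Here $\Delta=8^{-N}\theta\varepsilon/4$, so Lemma 7 requires $T/R>\Lambda(128\Lambda)^Nd\sqrt n$. This holds for $N=\lfloor\frac1{102}\log(T/R)\rfloor$ whenever $N\ge1$ and $T/R\ge d^3$. We conclude that
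$$\mathsf{CCV}_T\ge\frac N2\cdot n\cdot\frac{\theta\varepsilon}{14}=\frac\theta{28}N\sqrt{d-1},$$
which proves part 1. ∎

## 6 Proof of Theorem 3

### 6.1 Products of Balls

We first treat a single ball $\mathbb B^k$. The adversary builds a hidden boundary point, one scale at a time. At each scale it either penalizes the learner for staying outside a small cap, or separates the learner from the hidden point.

**Stereographic coordinates.** Write $x=(x',x_0)\in\mathbb R^{k-1}\times\mathbb R$. For $c,p\in\mathbb R^{k-1}$, define
$$w(x)=1-x_0,\qquad a_c(x)=1+x_0-2\langle c,x'\rangle+|c|^2w(x),\qquad u(p)=\frac{(2p,\ |p|^2-1)}{1+|p|^2}.$$
On the ball, $0\le w\le2$. Also $a_c\ge0$, by the AM–GM inequality and $|x'|^2\le(1+x_0)w(x)$. The point $u(p)$ lies on the sphere, and
$$a_c(u(p))=w(u(p))\,|p-c|^2. \tag{3}$$

**The hidden point.** Let $b=\max\{1,\lfloor(k-1)/2\rfloor\}$, so that $b\ge k/4$. Fix mutually orthogonal planes $H_1,\dots,H_b$ in $\mathbb R^{k-1}$. If $k=2$, take $H_1=\mathbb R$ instead.

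The adversary chooses unit vectors $e_{j,i}\in H_i$, for $j\ge1$ and $i\in[b]$, in lexicographic order. With $\gamma=1/20$, put
$$\sigma_j=\frac1{\sqrt b}\sum_ie_{j,i},\qquad c_j=\sum_{h<j}\gamma^h\sigma_h,\qquad p=\sum_{h\ge1}\gamma^h\sigma_h,\qquad \xi_j=\frac{p-c_j}{\gamma^j}.$$
Each $\sigma_j$ is a unit vector, and $|c_j|\le1/19$.

When choosing $e_{j,i}$, the adversary is given a vector $y$ and needs $\langle e_{j,i},y\rangle\le0$. We claim it can also ensure
$$|\langle\sigma_h,\sigma_j\rangle|\le2^{j-h}/\sqrt b\qquad\text{for all }h<j. \tag{4}$$

For $k=2$, (4) is automatic, and the sign of $e_{j,1}$ is chosen against $y$. For $k\ge3$, take $e_{j,i}\perp y$, which leaves its sign free. The vector $V_i=(2^{h-j}\langle e_{h,i},e_{j,i}\rangle)_{h<j}$ has norm at most one. Choose the sign so that $\langle V_i,\sum_{i'<i}V_{i'}\rangle\le0$. Then $|\sum_iV_i|\le\sqrt b$, which gives (4). Vectors still undefined when the game ends are chosen by the same rule with $y=0$.

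Let $\rho=1/(1-\gamma^2)$ and $\epsilon=1/(4\sqrt b)$. Since $\xi_j=\sigma_j+\gamma\sigma_{j+1}+\cdots$, (4) gives
$$\big||\xi_j|^2-\rho\big|\le\frac{2\rho}{\sqrt b}\cdot\frac{2\gamma}{1-2\gamma}\le\epsilon .$$
Also $\langle\xi_j,e_{j,i}\rangle\ge\frac{18}{19\sqrt b}\ge\frac72\epsilon$. Therefore, whatever the later choices are,
$$|\xi_j|^2\le\rho+\epsilon,\qquad|\xi_j+e_{j,i}|^2\ge r^2:=\rho+1+6\epsilon. \tag{5}$$
Note that $r^2\le4$.

**The constraints.** Suppose $e_{j,i}$ is the next vector to be chosen, and put $s=\gamma^j$. The adversary uses
$$g^{\rm in}=\tfrac14\big(a_{c_j}-s^2(\rho+\epsilon)w\big),\qquad g^{\rm out}=\tfrac12\Big(w-\frac{a_{c_j-se_{j,i}}}{s^2r^2}\Big).$$
Both are affine and at most one on the ball. By (3) and (5), both are nonpositive at $u(p)$. Let $x$ be the learner's action.

**Case I:** $g^{\rm in}(x)\ge s^2\epsilon/4$. The adversary reveals $g^{\rm in}$ and does not choose a new vector.

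**Case II:** $g^{\rm in}(x)<s^2\epsilon/4$. Then
$$a_{c_j}(x)<s^2\big((\rho+\epsilon)w(x)+\epsilon\big)<\tfrac12 .$$
If $x_0\ge0$, we would have $a_{c_j}(x)\ge1-2/19$. So $w(x)>1$, and hence $a_{c_j}(x)\le s^2(\rho+2\epsilon)w(x)$.

The adversary chooses $e=e_{j,i}$ for $y=x'-w(x)c_j$ and reveals $g^{\rm out}$. We have
$$a_{c_j-se}(x)=a_{c_j}(x)+2s\langle e,y\rangle+s^2w(x)\le s^2(r^2-4\epsilon)w(x).$$
The violation is therefore at least $2\epsilon w(x)/r^2\ge1/(8\sqrt b)$.

**Counting.** Let $N=\lfloor\frac1{12}\log T\rfloor$. Run the scales $j=1,\dots,N$ on each of the $\nu$ balls in turn, and then use zero constraints. Completing this takes $M=\nu Nb$ rounds of Case II. Since $T\ge d^4$, we have $M\le\sqrt T/3$.

If all these rounds occur, then $\mathsf{CCV}_T\ge M/(8\sqrt b)$. If not, at least $2T/3$ rounds fall under Case I. Each has violation at least $1/(16\sqrt{bT})$, because $\gamma^{2N}\ge T^{-1/2}$. Their total is at least $\sqrt T/(24\sqrt b)\ge M/(8\sqrt b)$.

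In both cases $\mathsf{CCV}_T\ge\nu N\sqrt b/8\ge N\sqrt{\nu d}/16$. ∎

### 6.2 Density Matrices

Scale the matrices to have trace $n$, and write
$$X=\begin{pmatrix}A&Y\\Y^\top&Z\end{pmatrix}$$
with diagonal blocks of sizes $k=\lceil n/2\rceil$ and $r=\lfloor n/2\rfloor$. Let $E(X)$ be the block diagonal matrix with blocks $A-I$ and $\operatorname{diag}(Z_{jj}-1)$. It has trace zero and operator norm $e(X)\le n$.

On the section $S=\{X\in\mathcal X:E(X)=0\}$, the block $Y$ ranges exactly over $(\mathbb B^k)^r$. Indeed, $X\succeq0$ forces each column to satisfy $|Y_j|\le1$. Conversely, we may take $Z=Y^\top Y+\operatorname{diag}(1-|Y_j|^2)$.

The section contains the interior point $I$. By the Hahn–Banach theorem, an affine $g$ that is at most one on $S$ extends to an affine $\hat g$ that is at most one on $\mathcal X$.

Simulate the adversary of Section 6.1 with horizon $T'=\lfloor\sqrt T\rfloor\ge(kr)^4$. Suppose the learner plays $X$, and put $e=e(X)$.

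- If $e>1/T'$, reveal the convex constraint $e(\cdot)/n$, which vanishes on $S$.
- Otherwise, pass $X'=(X+eI-E(X))/(1+e)\in S$ to the simulated adversary. Reveal the extension $\hat g$ of its answer $g$.

In the second case $\hat g(X)\ge g(X')-e$. For $e=0$ this is clear. For $e>0$ it follows from $g(X')\ge0$ and $(1+e)X'=X+eX''$, where $X''=I-E(X)/e\in\mathcal X$.

If the simulation finishes, then $\mathsf{CCV}_T\ge\frac{r\sqrt k}{16}\lfloor\frac1{12}\log T'\rfloor-1$. If it does not, then $\mathsf{CCV}_T\ge(T-T')/(nT')$. Both quantities are at least $cn^{3/2}\log T$ when $T\ge\max\{C,n^{16}\}$. ∎

## 7 Proof of Theorem 4

Write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability under $p_t$. Put $\bar\tau=\mathbb E_t\tau$ and $\beta=\sqrt{\nu/d}$. By (1), every $K_t$ has nonempty interior, so $p_t$ is well defined and $x_t\in\operatorname{int}\mathcal X$. By the choice of $x_t$, every affine $a$ satisfies $\mathbb E_t[\tau a(x)]=\bar\tau a(x_t)$.

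### 7.1 Two Geometric Results

**Lemma 8 (Concentration on the cone).** *Under $p_t$, the vector $(\tau,y)=(\tau,\tau x)$ is log-concave. Let $\ell$ be affine, with $\ell\le1$ on $\mathcal X$ and $\ell(x_t)\ge0$. Then $\tau\ell(x)$ and $\tau(\ell(x_t)-\ell(x))$ are linear in $(\tau,y)$, and each has standard deviation at most $2\beta\bar\tau$.*

*Proof.* Put $m=6d/\nu\ge6$. Since $dx=\tau^{-d}dy$, the density of $(\tau,y)$ is proportional to $e^{-m\hat B-U}$, where
$$\hat B=B(y/\tau)-3\nu\log\tau,\qquad U=-\tau R_{t-1}(y/\tau).$$
Its domain $\{0<\tau<\eta,\ y/\tau\in\operatorname{int}K_{t-1}\}$ is convex. The function $U$ is bounded, and it is convex because it is the perspective of a convex function.

Write a direction at $(\tau,\tau x)$ as $(\tau s,\tau(sx+z))$. A step of length $h$ sends $\tau$ to $\tau(1+hs)$ and $x$ to $x+hz/(1+hs)$. By (B1), the second derivative of $\hat B$ in this direction is
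$$\|z\|_x^2-2s\langle\nabla B(x),z\rangle+3\nu s^2\ \ge\ \tfrac12\|z\|_x^2+s^2 .$$
This proves log-concavity.

Let $a$ be affine and nonnegative on $\mathcal X$, and put $\hat a=\tau a(x)$. This function is linear in $(\tau,y)$. By (B2), its derivative in the same direction has absolute value
$$\tau\,|sa(x)+\langle\nabla a,z\rangle|\le\hat a\,(|s|+\|z\|_x)\le\sqrt3\,\hat a\,\big(\tfrac12\|z\|_x^2+s^2\big)^{1/2}.$$
Now (F3) gives $\operatorname{Var}\hat a\le\frac3m\mathbb E_t\hat a^2$. Since $m\ge6$, rearranging gives
$$\operatorname{Var}\hat a\le\tfrac6m(\mathbb E_t\hat a)^2=\big(\beta\bar\tau a(x_t)\big)^2 .$$

Apply this to the constant function $1$ and to $a=1-\ell$, for which $a(x_t)\in[0,1]$. The two variables in the statement are $\tau-\hat a$ and $\hat a-a(x_t)\tau$. The triangle inequality for standard deviations completes the proof. ∎

**Lemma 9 (A deep violation removes more probability).** *If $v_t=g_t(x_t)-\delta>0$, then*
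$$\mathbb P_t(x\in K_t)\le\exp\Big(-0.4-\frac{v_t}{20\beta}\Big).$$

*Proof.* Let $\ell$ be an affine minorant of $g_t-\delta$ that is tight at $x_t$, and put $Y=\tau\ell(x)$. Then $x\in K_t$ implies $Y\le0$. The variable $Y$ has mean $\mu=\bar\tau v_t$ and, by Lemma 8, standard deviation $\sigma\le2\beta\bar\tau$.

Let $\Phi$ be its distribution function. By (F1), $\Phi(\mu)\le1-1/e$. By Cantelli's inequality, $\Phi(\mu+2\sigma)\ge4/5$. Concavity of $\log\Phi$ then gives
$$\log\Phi(0)\le\log\Phi(\mu)-\frac\mu{2\sigma}\log\frac{\Phi(\mu+2\sigma)}{\Phi(\mu)}\le-0.4-0.2\cdot\frac{v_t}{4\beta}.\qquad∎$$

### 7.2 A Potential Function for Both Bounds

Define $W_t=\mathbb E_\pi[\mathbf 1_{K_t}(x)e^{\tau R_t(x)}]$, so that $W_0=1$. By the Cauchy–Schwarz inequality,
$$\frac{W_t}{W_{t-1}}\le\mathbb P_t(x\in K_t)^{1/2}\Big(\mathbb E_te^{2\tau(f_t(x_t)-f_t(x))}\Big)^{1/2}. \tag{6}$$

Let $\ell$ be an affine minorant of $f_t$ that is tight at $x_t$. Then
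$$\tau(f_t(x_t)-f_t(x))\le Z:=\tau(\ell(x_t)-\ell(x)).$$
The variable $Z$ has mean zero. By Lemma 8, its standard deviation satisfies $\sigma\le2\beta\eta=\frac14\sqrt{H/T}\le\frac14$. By (F2),
$$\mathbb E_te^{2Z}\le1+e\sum_{k\ge2}(2\sigma)^k\le1+8e\sigma^2\le e^{2H/T}. \tag{7}$$

Let $M$ count the rounds with $v_t=g_t(x_t)-\delta>0$. Combining (6), (7) and Lemma 9 gives
$$\log W_T\le H-0.2M-\frac1{40\beta}\sum_t(v_t)_+. \tag{8}$$

To bound $W_T$ from below, fix $u\in\mathcal X^\star$. Under $\pi$, the variables $\tau$ and $x$ are independent, and $x$ has density proportional to $h^{6d}$ with $h=e^{-B/\nu}$. Since $h$ is concave and positive, $h(u+(x-u)/T)\ge h(x)/T$. A change of variables gives
$$\pi(x\in C_u)\ge T^{-7d}=e^{-7H}. \tag{9}$$
Small learning rates will now bound the $\mathsf{CCV}$, and large ones will bound the regret.

### 7.3 Proof of the CCV Bound

We have $R_T\ge-T$ everywhere, so $e^{\tau R_T}\ge1/e$ when $\tau\le1/T$. Since $\eta\le T$, the event $\tau\le1/T$ has prior probability at least $T^{-2(19d+1)}\ge e^{-40H}$. By (1) and (9),
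$$\log W_T\ge-47H-1\ge-48H .$$
Comparing with (8) gives $M\le245H$ and $\sum_t(v_t)_+\le1960\beta H$. Hence
$$\mathsf{CCV}_T\le\delta T+\sum_t(v_t)_+\le1+1960\sqrt{\nu d}\,\log T .$$

### 7.4 Proof of the Regret Bound

We may assume $R_T(u)\ge1$. By (1), $R_T\ge R_T(u)-1$ on $C_u$. The event $\tau\ge\eta/2$ has prior probability at least $\frac12$. Therefore
$$\log W_T\ge-8H+\tfrac\eta2\big(R_T(u)-1\big). \tag{10}$$
Together with (8), this gives $R_T(u)\le1+18H/\eta=1+144\sqrt{\nu T\log T}$. ∎

## 8 Extension to Exp-Concave Costs and Lipschitz Functions

Curvature of the costs lowers the regret but leaves the optimal $\mathsf{CCV}$ rates of Section 4 unchanged.

**Exp-concave costs:** Suppose each $e^{-\alpha f_t}$ is concave, and take $\eta=\frac12\min\{\alpha,1\}$. Put $r(x)=e^{\alpha(f_t(x_t)-f_t(x))}$. Since $2\tau\le\alpha$, we have
$$r^{2\tau/\alpha}\le1+\frac{2\tau}\alpha(r-1).$$
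Jensen's inequality under the $\tau$-weighted law gives $\mathbb E_t[\tau r(x)]\le\bar\tau$. Hence the last factor of (6) is at most one, and (8) holds without the term $H$. Section 7.3 is unchanged, and (10) bounds the regret by $1+16H/\eta$.

For the lower bounds, take $\varphi(s)=-\log(1-s/2)$ in Section 5.2. Both $\varphi\circ z$ and the zero function are $1$-exp-concave. Theorem 3 uses only zero costs. We have proved the following.

> **Theorem 10.** *On bounded instances with $\alpha$-exp-concave costs and $T\ge3$, Algorithm 1 with $\eta=\frac12\min\{\alpha,1\}$ has regret at most $1+32\max\{1,1/\alpha\}\,d\log T$. It satisfies the violation bounds of Theorem 4. Theorems 2 and 3 remain true when all costs are required to be $1$-exp-concave.*

**Lipschitz functions:** Suppose the functions are $G$-Lipschitz and $\mathcal X$ has diameter $D$, both in the Euclidean norm. Shift the costs to have minimum zero and divide all functions by $2GD$. In place of a barrier, use $B(x)=|x-x^\circ|^2/(2D^2)$ for any $x^\circ\in\mathcal X$. Then $\|z\|_x=|z|/D$, and (B1) holds with $\nu=1$.

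Section 7 needs (B2) only for $a=1$ and $a=1-\ell$, where $\ell$ is a minorant of $f_t$ or $g_t-\delta$ that is tight at $x_t$. These cases hold because $|\nabla\ell|\le1/(2D)$ and $1-\ell\ge\frac12$ on $\mathcal X$.

On every convex body we therefore obtain $O(GD\sqrt d\log T)$ $\mathsf{CCV}$. The regret is $O(GD\sqrt{T\log T})$ for convex costs when $T\ge d\log T$, and $O((GD+1/\alpha)\,d\log T)$ for exp-concave costs. The latter case includes strongly convex costs. This lowers the $\mathsf{CCV}$ in both theorems of Sarkar and Sinha (2026b) by a factor of $\sqrt d\log T$.

## 9 Conclusion

For bounded convex functions, exactly one of the two logarithms in the $O(d\log^2T)$ bound can be removed, and doing so requires a different algorithm. The factor $d$ is necessary on every polytope. It falls to $\sqrt{\nu d}$ given a barrier of parameter $\nu$, and on no body does it fall below order $\sqrt d$.

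Two questions remain. The rate $\sqrt{\nu d}\log T$ is optimal for the families in Section 4, but we have not determined the optimal coefficient for every individual body. Also, like its precursor, Algorithm 1 uses exact integration, and we have not analyzed a sampling-based implementation.

## References

- J. Abernethy, E. Hazan and A. Rakhlin (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.
- K. Ball (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*.
- H. J. Brascamp and E. H. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke (2020). Chasing nested convex bodies nearly optimally. *SODA*.
- A. Dvoretzky and C. A. Rogers (1950). Absolute and unconditional convergence in normed linear spaces. *PNAS* 36.
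- A. T. Kalai and S. Vempala (2006). Simulated annealing for convex optimization. *Mathematics of Operations Research* 31.
- W. M. Koolen and T. van Erven (2015). Second-order quantile methods for experts and combinatorial games. *COLT*.
- Y. T. Lee and M.-C. Yue (2021). Universal barrier is $n$-self-concordant. *Mathematics of Operations Research* 46.
- L. Lovász and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- H. Narayanan and A. Rakhlin (2010). Random walk approach to regret minimization. *NeurIPS*.
- Y. Nesterov and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.
- C. A. Rogers and G. C. Shephard (1957). The difference body of a convex body. *Archiv der Mathematik* 8.
- S. Sakaue (2026). Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.
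- D. Sarkar and A. Chakrabartty (2026). Nested convex-body chasing for online optimization with evolving feasible sets. arXiv:2608.29074.
- D. Sarkar and A. Sinha (2026a). Preprint on geometric methods for COCO. Results are quoted as reported in Sarkar and Sinha (2026b).
- D. Sarkar and A. Sinha (2026b). $\tilde O(\sqrt T)$ regret and polylogarithmic constraint violation for COCO. arXiv:2610.03983.
- A. Sinha and R. Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*.
- M. Zhang (2026). Minimax alternating regret for the experts problem and online convex optimization. arXiv:2608.25182.
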